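# The $k$-Cut Dominant of $K_n$ Has Extension Complexity $n^{\Theta(k)}$ for $n\ge k^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear program must be in order to describe the minimum $k$-cut problem exactly, and we determine the exponent up to a constant factor. For every graph on $n$ vertices, the dominant of the $k$-cuts has an explicit extended formulation of size $n^{O(k)}$. The formulation fixes one vertex in each part and applies $O(k)$ levels of the Sherali–Adams hierarchy to the resulting multiway cut problem. For the complete graph with $n\ge k^2$, every extended formulation has size $n^{\Omega(k)}$. The upper bound extends to the Steiner $k$-cut problem with $s$ nonterminals, where the size becomes $k^s n^{O(k)}$.

**Key words.** $k$-cut, Steiner $k$-cut, multiway cut, extended formulation, Sherali–Adams hierarchy

**AMS subject classifications.** 68Q25, 90C27, 90C57

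## 1. Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices, let $X\subseteq V$ be a set of terminals, and let $2\le k\le |X|$. A *Steiner $k$-cut* consists of the edges between different parts of a partition of $V$ into $k$ parts, each of which meets $X$. The case $X=V$ gives $k$-cuts, and the case $|X|=k$ gives multiway cuts. The *dominant* of these cuts is the convex hull of their incidence vectors plus the nonnegative orthant. An *exact formulation*, or extended formulation, is a linear system that projects onto the dominant. The *extension complexity* is the least number of inequalities in such a system.

Chekuri, Guha, and Naor [5] generalized the linear program (LP) of Naor and Rabani [17] to Steiner $k$-cuts and proved that its integrality gap is $2(1-1/|X|)$. For the global minimum cut problem they removed the gap by bidirecting the edges. They also observed that the bidirected program is no longer valid when its right-hand side is raised to $k-1$. This leads to our question: what is the size of the smallest exact formulation, as a function of both $n$ and $k$?

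For $k=2$ several compact formulations are known [3, 5, 8], and Conforti and Kaibel [7] study the facets of the Steiner version. For general $k$, Goldschmidt and Hochbaum [12] gave an $n^{O(k^2)}$ time algorithm. Tree packings give time $n^{O(k)}$ [20, 6]; see [13, 9, 21] for later algorithms and bounds on the number of small $k$-cuts. These algorithms enumerate candidates that depend on the weights, whereas a formulation has to be written down before the weights are known. The matching polytope shows that a polynomial time algorithm need not come with a compact formulation [18].

One can guess a terminal in each part and use the simplex relaxation of Călinescu, Karloff, and Rabani [2]. This gives an LP of size $n^{k+O(1)}$ whose gap is at most $1.2787$ [1]. We know of no published exact formulation of size $n^{O(k)}$.

**1.1. Results.** Our main result (Theorem 4.5) is that $O(k)$ levels of the Sherali–Adams hierarchy [19] close the remaining gap when $X=V$. This gives an exact formulation of size $n^{O(k)}$ for $k$-cuts in any graph. If there are $s=|V\setminus X|$ nonterminals, we also guess their parts, and the size is $k^s n^{O(k)}$. Since multiway cut is NP-hard for $k=3$ [10], no formulation for all $X$ can be constructed in polynomial time unless P = NP.

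We then show (Theorem 5.1) that for the complete graph with $X=V$ and $n\ge k^2$, every exact formulation has size $n^{\Omega(k)}$. This is a short adaptation of an encoding of Gajarský, Hliněný, and Tiwary [11].

The upper bound rests on a structural fact. After the parts of $O(k)$ adaptively chosen vertices have been fixed, in any way, the value of the simplex relaxation is at least the weight of a minimum $k$-cut. The rounding that proves this may merge the guessed terminals and create new parts elsewhere, which is not allowed in the multiway cut problem. Our constants are very large, and we do not obtain a faster algorithm.

## 2. LP formulation and a labeling game

A *labeling* is a partial map $\alpha:V\to[k]$, and $|\alpha|$ is the size of its domain. Vertices outside the domain are *free*. A *seed* is a labeling $\sigma$ with domain $(V\setminus X)\cup\{t_1,\dots,t_k\}$, where the $t_i$ are distinct terminals and $\sigma(t_i)=i$. There are at most $k^s n^k$ seeds. In any extension of a seed, all free vertices are terminals.

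Let $w\ge0$ be edge weights and let $r\ge2$. We use a variable $y_\sigma(\alpha)\ge0$ for each seed $\sigma$ and each labeling $\alpha$ with $|\alpha|\le r$.

$$
\begin{aligned}
(L_r)\qquad \min\ &\sum_{e\in E} w(e)\,d(e)\quad\text{subject to:}\\
&\sum_\sigma y_\sigma(\emptyset)=1\\
&\sum_{i} y_\sigma(\alpha\cup\{v\mapsto i\})=y_\sigma(\alpha) && |\alpha|<r,\ v\notin\operatorname{dom}\alpha\\
&y_\sigma(\alpha)=0 && \alpha\text{ conflicts with }\sigma\\
&d(uv)\ge\sum_\sigma\sum_{i\ne j}y_\sigma(\{u\mapsto i,\,v\mapsto j\}) && uv\in E.
\end{aligned}
$$

The size of $(L_r)$ is $k^s n^{O(k+r)}$. Its projection to $d$ is nonnegative, is closed upward, and contains every Steiner $k$-cut. It is therefore exact if, for every $w\ge0$, its value is at least the minimum weight OPT of a Steiner $k$-cut.

Fix $w$. The case $\mathrm{OPT}=0$ is trivial, so **we scale the weights so that $\mathrm{OPT}=k$** and discard edges of weight zero. A partition into more than $k$ parts that all meet $X$ also has weight at least $k$, since parts can be merged.

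For $S\subseteq V$, let $w(S)$ be the weight of the edges leaving $S$. Cut functions are submodular. They are also posimodular, that is, $w(S\setminus T)+w(T\setminus S)\le w(S)+w(T)$.

A *fractional labeling* $x$ assigns to each vertex $v$ a probability vector $x_v=(x_v^1,\dots,x_v^k)$. The *length* of an edge is $d_x(uv)=\frac12\|x_u-x_v\|_1$, and $\operatorname{cost}(x)=\sum_e w(e)d_x(e)$. We say that $x$ *agrees* with $\alpha$ if $x_v$ is the unit vector $\mathbf e_{\alpha(v)}$ for every labeled $v$. Let $\operatorname{val}(\alpha)$ be the least cost of such an $x$; this is the relaxation of [2]. We call $\alpha$ *settled* if $\operatorname{val}(\alpha)\ge k$.

Consider the following game. Starting from a seed, we repeatedly *query* a free vertex, and an adversary gives it a label. We win when the labeling is settled. The next lemma is the usual conditioning argument.

**Lemma 2.1.** *If from every seed we can win with at most $r-2$ queries, then $(L_r)$ has value at least $k$.*

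**Proof.** Fix a feasible solution and a seed $\sigma$. Write $y=y_\sigma$, and set $y(\alpha\cup\beta)=0$ when $\alpha$ and $\beta$ conflict. View the winning strategy as a tree, and identify each leaf with its set $\alpha$ of answers. Induction on the tree gives $\sum_{\text{leaves }\alpha}y(\alpha\cup\beta)=y(\beta)$ whenever $|\beta|\le2$.

For a leaf with $y(\alpha)>0$, put $x_v^i=y(\alpha\cup\{v\mapsto i\})/y(\alpha)$. This $x$ agrees with $\sigma\cup\alpha$, so it costs at least $k$. The numbers $y(\alpha\cup\{u\mapsto i,v\mapsto j\})/y(\alpha)$ form a coupling of $x_u$ and $x_v$, so their sum over $i\ne j$ is at least $d_x(uv)$. Summing over edges and leaves shows that $\sigma$ contributes at least $k\,y_\sigma(\emptyset)$ to the objective. ∎

We measure progress by isolating cuts [10]. An *$i$-set* for $\alpha$ contains all vertices labeled $i$ and no other labeled vertex. Let $f_i(\alpha)$ be the least weight of an $i$-set, and let $\Phi(\alpha)=\sum_i f_i(\alpha)$. No $f_i$ decreases when $\alpha$ is extended. The identity
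$$\operatorname{cost}(x)=\tfrac12\sum_i\int_0^1 w(\{v:x_v^i>\theta\})\,d\theta$$
shows that $\Phi(\alpha)<2k$ whenever $\alpha$ is unsettled. By posimodularity, the inclusion-minimal sets attaining $f_1,\dots,f_k$ are pairwise disjoint.

**Proposition 2.2.** *With fewer than $k$ queries we can ensure that*
$$w(Y)\ge1\quad\text{for every nonempty set $Y$ of free vertices.}\tag{1}$$

**Proof.** By posimodularity, the inclusion-minimal sets violating (1) are pairwise disjoint. Any $k-1$ of them, together with the rest of $V$, would give a Steiner $k$-cut of weight less than $k$. Hence there are at most $k-2$ of them, and we query one vertex in each. ∎

Property (1) survives further queries, and we assume it from now on.

## 3. A strategy with $O(k)$ queries

Set $\Lambda=10^6$ and $\varepsilon=1/200$. The strategy maintains a growing set $F$ of edges, of total weight $w[F]$. Let $\nu(v)$ be the weight of the edges of $F$ at $v$, and let $\nu(Y)=\sum_{v\in Y}\nu(v)$. Let $w_0$ be the cut function of $G-F$. We call $F$ *light* if
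$$\Lambda\,\nu(Y)\le w_0(Y)\quad\text{for every set $Y$ of free vertices.}\tag{2}$$

A *cell* is a component of the subgraph of $G-F$ induced by the free vertices. A cell *sees* label $i$ if an edge outside $F$ joins it to a vertex labeled $i$.

**Definition 3.1.** *A triple $(\alpha,F,x)$ is* reduced *if $F$ is light, every cell sees at most two labels, $x$ agrees with $\alpha$, and $d_x(e)\le\varepsilon$ for all $e\notin F$.*

We show that $O(k)$ queries either win the game or produce a reduced triple with $\operatorname{cost}(x)<k$. Section 4 rules out the second outcome.

**3.1. Keeping the edges light.** The next proof adapts an uncrossing argument of Goldschmidt and Hochbaum [12] and of Chandrasekaran and Chekuri [4].

**Lemma 3.2.** *Let $Y$ be a set of free vertices and let $\mu$ be a nonnegative weight function on vertices. There is $T\subseteq Y$ with $|T|\le2\mu(Y)$ such that $\mu(Z)\le w(Z)$ for all $Z\subseteq Y\setminus T$.*

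**Proof.** Let $T$ be an inclusion-minimal set meeting every $Z\subseteq Y$ with $\mu(Z)>w(Z)$. For each $t\in T$ there is such a set $Z_t$ with $Z_t\cap T=\{t\}$. Let $W_j$ consist of the vertices in at least $j$ of the sets $Z_t$. The sets $P_t=Z_t\setminus W_2$ are nonempty and partition $W_1\setminus W_2$. Let $b$ be the weight of the edges between different sets $P_t$.

An edge whose ends lie in $p$ and $q$ of the sets $Z_t$ is counted $|p-q|$ times in $\sum_jw(W_j)$, and at least that often in $\sum_tw(Z_t)$. For an edge between different sets $P_t$, the two counts are $0$ and $2$. Thus
$$\sum_jw(W_j)+2b\le\sum_tw(Z_t)\le\sum_t\mu(Z_t)=\sum_j\mu(W_j).$$
For $j\ge3$ the set $W_j$ avoids $T$, so $w(W_j)\ge\mu(W_j)$. Using (1), we obtain
$$|T|\le\sum_tw(P_t)=w(W_1\setminus W_2)+2b\le w(W_1)+w(W_2)+2b\le2\mu(Y).\qquad∎$$

After adding edges to $F$, we *restore lightness* as follows. Put $\mu=2(\Lambda+1)\nu$. While some set $Y$ violates (2), query the set $T$ given by Lemma 3.2. Both sides of (2) are additive over cells, so we always take $Y$ inside one cell.

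**Lemma 3.3.** *At any time, all restorations together have used at most $16(\Lambda+1)\,w[F]$ queries.*

**Proof.** Let $h$ be the minimum of $w(Z)+\mu(V\setminus Z)$ over all sets $Z$ of free vertices. Then $0\le h\le\mu(V)=4(\Lambda+1)w[F]$, and $h$ does not decrease when $F$ or $\alpha$ grows.

If $Y$ violates (2), then $w(Y)\le w_0(Y)+\nu(Y)<\mu(Y)/2$. In particular, $T\ne\emptyset$. Let $Z$ be a free set avoiding $T$. Since $w-\mu$ is submodular and is nonnegative on $Z\cap Y$,
$$(w-\mu)(Z)\ge(w-\mu)(Z\cup Y)+\mu(Y)-w(Y).$$
So querying $T$ raises $h$ by at least $\mu(Y)/2\ge|T|/4$. ∎

It remains to reach a reduced triple while keeping $w[F]=O(k)$.

**3.2. Splitting a cell.** For a cell $D$, let $E_D$ consist of the edges outside $F$ that have an end in $D$, and let $c_D$ be their cut function. Let $\varphi_i(D)$ be the minimum of $c_D$ over all $i$-sets. Define
$$\psi(D)=\min_{a\ne b}\sum_{i\notin\{a,b\}}\varphi_i(D),\qquad \Psi=\sum_D\psi(D).$$
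Since $D$ is connected, $\psi(D)=0$ exactly when $D$ sees at most two labels. The sets $E_D$ are disjoint, so $\Psi\le\Phi$.

We want to cut off all labels but two from a cell. The cuts must be chosen so that the adversary cannot push a label far beyond them without increasing $\Phi$. For sets $B$ and $U$, let $\operatorname{out}_B(U)$ be the weight of the edges of $E_D$ that leave $U$ and have no end in $B$. Set $\delta=1/40$ and $C=25601$.

**Lemma 3.4.** *Let $\varphi=\varphi_i(D)$. There is an $i$-set $B$ with $c_D(B)\le(1+\delta)\varphi$ such that every $i$-set $U$ satisfies*
$$\operatorname{out}_B(U)\le\delta\varphi+C\,(c_D(U)-\varphi).$$

**Proof.** Call $c_D(U)-\varphi$ the excess of $U$. By submodularity, the excess of a union of $i$-sets is at most the sum of their excesses. Put $m=160$ and $\gamma=\delta/(4m)$. Let $\mathcal N$ be the family of $i$-sets of excess at most $\gamma\varphi$.

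Take any distribution on $\mathcal N$ and draw $U_1,\dots,U_m$ independently. For each $j$, consider the edges that leave $U_j$ and have no end in any other sampled set. These $m$ edge sets are disjoint. All of their edges leave $\bigcup_jU_j$, whose cut weight is at most $2\varphi$. By symmetry, each has expected weight at most $2\varphi/m$. The minimax theorem now gives a random $i$-set $B'$, always of excess at most $m\gamma\varphi$, such that $\mathbb E\operatorname{out}_{B'}(U)\le2\varphi/m$ for every $U\in\mathcal N$.

For $0<\theta<1$, the set $B_\theta=\{v:\Pr[v\in B']>\theta\}$ is an $i$-set, and $\int_0^1c_D(B_\theta)\,d\theta\le\mathbb E\,c_D(B')$. Hence some $B=B_\theta$ with $\theta\le1/4$ has excess at most $4m\gamma\varphi=\delta\varphi$. An edge with no end in $B$ has no end in $B'$ with probability at least $1/2$. Therefore $\operatorname{out}_B(U)\le4\varphi/m=\delta\varphi$ for $U\in\mathcal N$.

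For $U\notin\mathcal N$ we have $\operatorname{out}_B(U)\le c_D(U)\le(1+1/\gamma)(c_D(U)-\varphi)$, and $1+1/\gamma=C$. ∎

Suppose that $F$ is light and $\psi(D)>0$. For ease of notation, let the pair $\{1,2\}$ attain $\psi(D)$, and let $O=\{3,\dots,k\}$. For each $l\in O$, take the $l$-set $B_l$ of Lemma 3.4; we may assume that its free vertices lie in $D$. To *split* $D$, we add to $F$ every edge of $E_D$ that leaves some $B_l$, and then restore lightness. The added weight is positive and at most $2\psi(D)$. All the queries fall in $D$, so the other cells are unaffected.

**Lemma 3.5.** *If splitting $D$ increases $\Phi$ by $g$, then the new cells $D'\subseteq D$ satisfy*
$$\sum_{D'}\psi(D')\le\tfrac34\,\psi(D)+\Lambda g.$$

**Proof.** The symbols $c=c_D$, $\varphi_l=\varphi_l(D)$, $\psi=\psi(D)$, and $\nu$ refer to the state before the split. Let $U_1,\dots,U_k$ be disjoint sets attaining the new values of $f_1,\dots,f_k$, and let $g_i$ be the increase of $f_i$. Each $U_i$ is also an $i$-set for the old labeling.

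Let $U'$ be an old $i$-set that differs from $U_i$ on a set $Z\subseteq D$. Then $w(U_i)-w(U')\le g_i$. The old edges of $F$ affect this difference by at most $\nu(Z)$, so (2) gives
$$c(U_i)-c(U')\le g_i+c(Z)/\Lambda.\tag{3}$$

We use (3) twice. For $l\in O$, put $\eta_l=c(U_l)-\varphi_l$, and let $U'$ coincide on $D$ with a set attaining $\varphi_l$. Then $c(Z)\le\eta_l+2\varphi_l$, so $\eta_l\le2g_l+4\varphi_l/\Lambda$. Thus
$$\eta:=\sum_{l\in O}\eta_l\le2g+4\psi/\Lambda.\tag{4}$$
For $a\in\{1,2\}$, put $Z=U_a\cap\bigcup_lB_l$ and $\Delta_a=c(U_a)-c(U_a\setminus Z)$. Every edge between $Z$ and $U_a\setminus Z$ leaves some $B_l$, so $c(Z)\le\Delta_a+4\psi$. Hence $\Delta_a\le2g_a+8\psi/\Lambda$.

For each vertex $v$ define
$$P(v)=\{l\in O:v\in B_l\},\qquad L(v)=P(v)\cup\{a\in\{1,2\}:v\in U_a\}.$$
The set $A_i=\{v:L(v)=\{i\}\}$ is an old $i$-set. An edge $uv\in E_D$ is counted $|L(u)\triangle L(v)|$ times in $c(U_1)+c(U_2)+\sum_lc(B_l)$. If $L(u)\ne L(v)$, it is counted in $\sum_ic(A_i)$ once for each singleton among $L(u)$ and $L(v)$. Otherwise it is not counted there.

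Call the first count minus the second the *surplus* of the edge. It is a nonnegative integer. If $L(u)\ne L(v)$ and the surplus is zero, then one of the two sets is a singleton $\{i\}$, and the other is empty, a singleton, or a pair containing $i$. Let $S$ be the weighted sum of the surpluses. We have
$$\xi:=S+\sum_{l\in O}(c(A_l)-\varphi_l)=\sum_{l\in O}(c(B_l)-\varphi_l)+\Delta_1+\Delta_2\le\delta\psi+2g+16\psi/\Lambda,\tag{5}$$
and all terms in the definition of $\xi$ are nonnegative.

For a new cell $D'$, all ends of edges in $E_{D'}$ have the same set $P$. We assign a pair of labels to $D'$ as follows:

- $\{1,2\}$ if $P=\emptyset$;
- $\{l,a^*\}$ if $P=\{l\}$, where $a^*\in\{1,2\}$ is chosen below;
- any two elements of $P$ if $|P|\ge2$.

Then $\psi(D')$ is at most the sum of $c_{D'}(U_i)$ over the labels $i$ outside the assigned pair. We divide these terms into three groups.

1. *Terms with $i\in O\setminus P$.* They total at most $\sum_l\operatorname{out}_{B_l}(U_l)\le\delta\psi+C\eta$.

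2. *Terms with $i\in\{1,2\}$.* Here $P\ne\emptyset$. Edges of positive surplus contribute at most $2\xi$. Now take an edge of a cell with $P\neq\emptyset$ that has zero surplus and leaves $U_i$. The sets $L$ at its ends must be $\{l\}$ and $\{l,i\}$, where $P=\{l\}$. So it leaves $A_l$, and it leaves only one of $U_1$ and $U_2$. Such edges weigh at most $\sum_lc(A_l)\le\psi+\xi$ in total. The better choice of $a^*$ exempts at least half of this weight. This group therefore totals at most $\psi/2+5\xi/2$.

3. *Terms with $i\in P$.* Here $|P|\ge3$. Let $R=\{v:|P(v)|\ge3\}$, a subset of $D$. Edges leaving $R$ have positive surplus, so $c(R)\le\xi$. Since $U_l\setminus R$ is an old $l$-set, $c(U_l\setminus R)\ge\varphi_l$. Hence the edges of $E_D$ inside $R$ that leave $U_l$ weigh at most $\eta_l$ plus the weight of the edges of $E_D$ between $R$ and $U_l\setminus R$. The sets $U_l$ are disjoint, so this group totals at most $\eta+\xi$.

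The three bounds add up to $\psi/2+\delta\psi+(C+1)\eta+7\xi/2$. By (4) and (5), this is at most $0.72\psi+(2C+9)g$. ∎

We also need to know the effect of other additions to $F$.

**Lemma 3.6.** *Suppose that $F$ is light and $\Psi=0$. Add any edges to $F$ and restore lightness. If $\Phi$ increases by $g$, then afterward $\Psi\le2g$.*

**Proof.** Assign to each old cell a pair containing the labels that it sees, and let the new cells inherit these pairs. Let $U_i$ attain the new value of $f_i$. Let $Z_i$ be the part of $U_i$ that lies in old cells whose pair omits $i$. With $w_0$ and $\nu$ referring to the old $F$, the new value of $\Psi$ is at most $\sum_iw_0(Z_i)$.

Every edge counted in $w_0(Z_i)$ leaves $U_i$, and $U_i\setminus Z_i$ is an old $i$-set. So $f_i$ has increased by at least $w_0(Z_i)-\nu(Z_i)\ge w_0(Z_i)/2$. ∎

**3.3. Choosing the queries.** To make the edges outside $F$ short, we use successive projections onto convex sets. This is the device of the relaxation method [16]; it was applied to learning labels on graphs in [14].

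Assume that the seed is unsettled, and let $k^*<k$ be the largest value of $\operatorname{val}$ among its finitely many unsettled extensions. For such an extension $\alpha$, put
$$Q(\alpha)=\{z\in\mathbb R^E:\ z\ge d_x\text{ for some $x$ that agrees with $\alpha$ and has }\operatorname{cost}(x)\le k^*\}.$$
This is a nonempty polyhedron that is closed upward, and it shrinks as $\alpha$ grows. We use the norm given by $\|z\|^2=\sum_ew(e)z(e)^2$.

After Proposition 2.2, the strategy sets $F=\emptyset$ and $z=0$ and works in rounds. Each round executes the first applicable rule.

1. If $\alpha$ is settled, stop.
2. If some cell has $\psi(D)>0$, split it.
3. Replace $z$ by its nearest point in $Q(\alpha)$. If all edges with $z(e)>\varepsilon$ are in $F$, stop. Otherwise add these edges to $F$ and restore lightness.

Every round starts with $F$ light. Every round but the last enlarges $F$, so the process ends.

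**Theorem 3.7.** *The strategy makes $O(k)$ queries. It ends either with a settled labeling or with a reduced triple $(\alpha,F,x)$ such that $\operatorname{cost}(x)<k$.*

**Proof.** A stop in rule 3 gives the stated triple, by the definition of $Q(\alpha)$. By Lemma 3.3, it suffices to prove that $w[F]=O(k)$.

Consider rule 3. Since $Q(\alpha)$ is closed upward, a projection never decreases a coordinate of $z$. Let $x^*$ be optimal for the labeling at the last projection, and put $z^*=d_{x^*}$. Lengths are at most $1$, so $\|z^*\|^2\le k$. The point $z^*$ belongs to every set onto which we have projected, so no projection has increased $\|z-z^*\|$. Thus $\|z\|\le2\|z^*\|$ at the end. The edges added by rule 3 still satisfy $z(e)>\varepsilon$, and hence they weigh at most $4k/\varepsilon^2$.

Consider rule 2. At the start of any round that enlarges $F$, the labeling is unsettled, so $\Psi\le\Phi<2k$. By Lemmas 3.5 and 3.6, the quantity $\Psi-\Lambda\Phi$ drops by at least $\psi(D)/4$ when $D$ is split, and it does not rise under rule 3. The values $\psi(D)$ of all splits but the last therefore sum to at most $8(\Lambda+1)k$, and the last is less than $2k$. Each split adds weight at most $2\psi(D)$. ∎

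## 4. Rounding a reduced solution

Let $(\alpha,F,x)$ be reduced. We shall find a Steiner $k$-cut of weight at most $\operatorname{cost}(x)$. Integrating (2) over level sets gives
$$\Lambda\sum_v\nu(v)\rho(v)\le\sum_{uv\in E\setminus F}w(uv)\,|\rho(u)-\rho(v)|\tag{6}$$
for every function $\rho\ge0$ that vanishes on labeled vertices. By (1) and (2), every cell sees at least one label.

**Claim 4.1.** *We may assume that, for each free vertex $v$, the vector $x_v$ is supported on the labels seen by the cell of $v$.*

**Proof.** Let $\rho(v)$ be the mass of $x_v$ on the other labels, and put $\rho=0$ on labeled vertices. Distribute this mass equally among the labels that the cell sees.

If the cell sees $i$ and $j$, an edge $uv\notin F$ at the cell gets length $\frac12|(x_u^i-x_u^j)-(x_v^i-x_v^j)|$. This is at most the contribution of coordinates $i$ and $j$ to its old length. If the cell sees one label, the edge gets length zero. In both cases the edge is shortened by at least $|\rho(u)-\rho(v)|/2$. An edge $uv\in F$ is lengthened by at most $\rho(u)+\rho(v)$. By (6), the cost does not increase, and the triple remains reduced. ∎

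Let $\Gamma$ be the simple graph on $[k]$ whose edges are the pairs of labels seen by cells. Draw each edge $ij$ as the *segment* between the *corners* $\mathbf e_i$ and $\mathbf e_j$. Distances are half the $\ell_1$ distance, so segments have length $1$. Every $x_v$ lies in this drawing.

If $ij\in\Gamma$, a path of edges outside $F$ runs through a cell from label $i$ to label $j$. Its steps have length at most $\varepsilon$. Consequently,
$$\text{every open interval of length more than $\varepsilon$ on a segment contains $x_v$ for some free $v$.}\tag{7}$$
Free vertices are terminals, so such an interval can serve as a part of the cut.

**4.1. Cutting schemes.** We delete points from the drawing and group the vertices by the remaining components.

**Definition 4.2.** *A* scheme *for a graph $H$ on $[k]$ is a random set $\Pi$ of exactly $|E(H)|$ interior points of its segments with the following properties.*

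1. *The expected number of points in any interval is at most its length.*
2. *Points on the same segment are at least $1/25$ apart.*
3. *For each $i$ and $0\le\lambda<1$, the probability that some point is within distance $\lambda$ of $\mathbf e_i$ is at most $\lambda$.*

Deleting $\Pi$ separates two positions in the drawing of $H$ with probability at most their distance. For positions on a common segment, this follows from property 1. Positions on segments $ij$ and $il$, at distances $a$ and $b$ from $\mathbf e_i$, are at distance $\max(a,b)$, and property 3 applies. In all other cases distinct positions are at distance $1$.

By property 3 and quantile coupling, we can equip each corner $\mathbf e_i$ with a *clock* $\tau_i$. This is a uniform random variable on $[0,1]$ such that no point of $\Pi$ is closer than $\tau_i$ to $\mathbf e_i$. Adding points at distance at least $\tau_i$ from $\mathbf e_i$ preserves property 3 at $i$.

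**Lemma 4.3.** *Every cycle has a scheme.*

**Proof.** For an even cycle, choose $\theta$ uniformly in $[0,1]$ and cut each segment at distance $\theta$ from its even-numbered end.

For a triangle, identify the drawing with $\mathbb R/3\mathbb Z$, with corners at the integers. Choose a corner $j$ uniformly and $\theta$ uniformly in $[0,1/3]$. Take the points $j-\theta$ and $j+\theta$. The third point is $j+1/3+\theta$ if $\theta<1/6$, and it is $j-1/6-\theta$ otherwise.

The points have density $1$ everywhere, and points on one segment are at least $1/6$ apart. The distance from corner $0$ to the nearest point is as follows.

| | $j=0$ | $j=1$ | $j=-1$ |
|---|---|---|---|
| $\theta<1/6$ | $\theta$ | $1-\theta$ | $2/3-\theta$ |
| $\theta\ge1/6$ | $\theta$ | $5/6-\theta$ | $1-\theta$ |

This distance has density $1,0,2,1$ on the consecutive intervals with endpoints $0,\frac13,\frac12,\frac23,1$. This proves property 3 at corner $0$, and the other corners are symmetric.

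Finally, we can lengthen a cycle by two. Take a vertex with clock $\tau$ and replace it by a path $i',j,i''$, giving one of its old edges to each of $i'$ and $i''$. Cut the two new segments at distance $\tau$ from $\mathbf e_{i'}$ and from $\mathbf e_{i''}$. Both new points are at distance $1-\tau$ from $\mathbf e_j$, so all three properties hold. ∎

A *thread* is a path $u_0,u_1,\dots,u_{26}$ whose 25 inner vertices have degree two. We allow $u_0=u_{26}$.

**Lemma 4.4.** *Suppose that $H$ has a scheme. Add either an edge with a previously isolated end, or a thread whose inner vertices were previously isolated. The resulting graph has a scheme.*

**Proof.** For an edge $ij$ with $j$ previously isolated, add the point at distance $\tau_i$ from $\mathbf e_i$.

For a thread, number its segments $1,\dots,26$. Let $\tau$ and $\tau'$ be the clocks of $u_0$ and $u_{26}$; their joint distribution is arbitrary. The *middle* of a segment is its subinterval $[12/25,13/25]$.

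We first place two points. If $\tau<13/25$, place a point on segment 1 at distance $\tau$ from $u_0$. Otherwise place a point uniformly in the union of the middles of segments $2,\dots,13$. Symmetrically, use $\tau'$ to place a point on segment 26 or in the middles of segments $14,\dots,25$.

Call an inner vertex *blocked* if one of these points lies on one of its two segments, with the following exception: $u_1$ is blocked exactly when $\tau\ge1/4$, and $u_{25}$ is blocked exactly when $\tau'\ge1/4$. At most six vertices are blocked, and each is unblocked with probability at least $1/4$. Hence any set of $j$ inner vertices contains an unblocked vertex with probability at least $j/25$. By the weighted form of Hall's theorem, we can choose an unblocked vertex $J$ whose marginal distribution is uniform on the 25 inner vertices.

Choose an independent $\theta$ uniformly in $[0,1/25]$. On each of the two segments at $J$, place points at distances $\theta+t/25$ from $J$, for $t=0,\dots,11$. We have now placed 26 points.

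The last 24 points have density $1$ within distance $12/25$ of the inner vertices. The first two have density $1$ on the rest of the thread. This gives property 1. Property 2 holds because $J$ is unblocked. All points on segment 1 are at distance at least $\tau$ from $u_0$, since $J=u_1$ implies $\tau<1/4$. The same holds at the other end, so property 3 holds at $u_0$ and $u_{26}$.

Consider an inner vertex $u_j$. For $\lambda\le12/25$, a point falls within distance $\lambda$ of it with probability $\frac1{25}\min(1,25\lambda)\le\lambda$. For larger $\lambda$ there are three ways in which this can happen:

- $J\in\{u_{j-1},u_j,u_{j+1}\}$, which has probability at most $3/25$;
- a point lies in the middle of an incident segment, which has probability at most $2/25$;
- $j\in\{1,25\}$ and the point at distance $\tau$ or $\tau'$ from the neighboring end is close enough, which has probability $\lambda-12/25$.

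The sum is at most $\lambda$. ∎

**4.2. Choosing the cuts.** Delete pendant edges and the edges of threads from $\Gamma$ for as long as possible. Let $\Gamma_0$ be the remaining graph, let $N$ be its number of edges, and let $\beta$ be its cycle rank. Every nonisolated vertex of $\Gamma_0$ has degree at least two.

If $p$ interior points are deleted from the drawing of $\Gamma$, then by Euler's formula the number of components is
$$k-|E(\Gamma)|+p+(\text{cycle rank of what remains}).\tag{8}$$
If the points come from a scheme, each component contains a corner or an interval of length at least $1/25$. By (7), each component then contains the position of a terminal.

**The case $\beta\le1$.** The edges of $\Gamma_0$, if there are any, form a single cycle. By Lemmas 4.3 and 4.4, $\Gamma$ has a scheme. By (8), it always yields at least $k$ parts that meet $X$. The expected weight of the partition is at most $\operatorname{cost}(x)$.

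**The case $\beta\ge2$.** We first note that $N\le75\beta$. Indeed, a component of $\Gamma_0$ that is a cycle has at most 25 edges. A component of cycle rank $b\ge2$ is a subdivision of a multigraph of minimum degree at least three. This multigraph has at most $3(b-1)$ edges, and each is subdivided into at most 25 edges.

For an edge $ij$ of $\Gamma_0$, let $M_{ij}$ be the contribution to $\operatorname{cost}(x)$ of the sets $E_D$, over all cells $D$ that see $i$ and $j$. Call these *core* cells, and let $M$ be the sum of the $M_{ij}$.

Starting from the edgeless graph, Lemma 4.4 gives a scheme for $\Gamma-E(\Gamma_0)$. Delete its points from the drawing of $\Gamma$. The segments of $\Gamma_0$ stay intact, so (8) gives at least $k-(N-\beta)$ parts. No edge of $E_D$ is cut when $D$ is a core cell. Every other edge outside $F$ is cut with probability at most its length.

For $v$ in a core cell, let $\rho(v)$ be the distance from $x_v$ to the nearer end of its segment. Put $\rho=0$ elsewhere. The position $x_v$ and this corner always lie in the same component. Hence an edge $uv\in F$ is cut with probability at most $d_x(uv)+\rho(u)+\rho(v)$. By (6), the expected weight of the partition is at most
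$$\operatorname{cost}(x)-(1-1/\Lambda)M.\tag{9}$$

We take the missing $N-\beta$ parts from the core cells. Let $ij\in\Gamma_0$ and $2\le m\le151$. Choose $\theta$ uniformly in $[0,1/m]$, and mark the points $\theta+t/m$, for $0\le t<m$, on segment $ij$. The vertices between consecutive marks form $m-1$ *slices*, which are nonempty by (7). Make each slice a new part. The old parts keep their corners and their intervals outside $\Gamma_0$, so they still meet $X$.

The edges outside $F$ that leave slices have expected weight at most $mM_{ij}$. Applying (2) to the union of the slices accounts for the edges of $F$. The expected additional weight is thus at most $(1+1/\Lambda)\,mM_{ij}$.

Order the edges of $\Gamma_0$ by increasing $M_{ij}$. Take 150 slices from each in turn, and possibly fewer from the last one used, until there are $N-\beta$ slices. The number of segments used is
$$\lceil(N-\beta)/150\rceil\le\lceil\beta/2\rceil\le2\beta/3.$$
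So the number of marks is at most $N-\beta/3\le(1-1/225)N$. Segments with smaller $M_{ij}$ receive at least as many marks, so the average of $M_{ij}$ over the marks is at most $M/N$. The expected additional weight is therefore at most
$$(1+1/\Lambda)(1-1/225)\,M\le(1-1/\Lambda)M.$$
Together with (9), this gives at least $k$ parts that meet $X$, at expected weight at most $\operatorname{cost}(x)$.

In both cases $\operatorname{cost}(x)\ge\mathrm{OPT}=k$. Hence the strategy of Theorem 3.7 always ends with a settled labeling. Its number of queries is at most an absolute constant times $k$, whatever the weights and the seed. Lemma 2.1 now yields our main result.

**Theorem 4.5.** *There is an absolute constant $c_0$ such that $(L_r)$ is an exact formulation for Steiner $k$-cuts whenever $r\ge c_0k$. The dominant of the Steiner $k$-cuts of any $n$-vertex graph with $s$ nonterminals therefore has an explicit extended formulation of size $k^s n^{O(k)}$. For $k$-cuts the size is $n^{O(k)}$.*

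## 5. Lower bound on the size of a formulation

The correlation polytope $\mathrm{COR}(m)$ is the convex hull of the matrices $zz^{\mathsf T}$ with $z\in\{0,1\}^m$. Kaibel and Weltge [15] proved that its extension complexity is at least $1.5^m$. Extension complexity does not increase on passing to a face or an affine image. As in [11], we let the choice of one vertex from a group encode many bits.

Let $G=K_n$ and $X=V$, with $n\ge k^2$. Consider the face of the dominant on which $\sum_ed(e)$ is minimum. This face is bounded. Its vertices come from the partitions with the most pairs inside parts, namely those with $k-1$ singletons and one large part.

Let $b\in\{0,1\}^V$ indicate the singletons of such a partition. Then
$$d(uv)=b_u+b_v-b_ub_v,\qquad \sum_{v\ne u}d(uv)=k-1+(n-k)b_u.$$
So each $b_u$ and each product $b_ub_v$ is given by an affine function of $d$, and these functions are nonnegative on the face.

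Put $\ell=\lfloor\log_2(n/(k-1))\rfloor$. Choose $k-1$ disjoint groups of $2^\ell$ vertices, and name the vertices of each group by the strings in $\{0,1\}^\ell$. Pass to the smaller face on which $b_u=0$ outside the groups and $b_ub_v=0$ for distinct $u,v$ in the same group. Its vertices correspond to the choices of one singleton in each group. Concatenating the chosen names gives a bijection with the strings $z\in\{0,1\}^{(k-1)\ell}$.

A product of two bits of $z$ from the same group is a sum of terms $b_u$. A product of bits from different groups is a sum of terms $b_ub_v$. Hence $\mathrm{COR}((k-1)\ell)$ is an affine image of this face. Since $\ell\ge\frac14\log_2n$, Theorem 4.5 gives the following.

**Theorem 5.1.** *For $k\ge2$ and $n\ge k^2$, the extension complexity of the $k$-cut dominant of $K_n$ is at least $1.5^{(k-1)\lfloor\log_2(n/(k-1))\rfloor}$ and at most $n^{O(k)}$. It is therefore $n^{\Theta(k)}$.*

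## 6. Conclusions

Exact formulations for $k$-cut can be as small as tree packing algorithms are fast, up to a constant factor in the exponent. For complete graphs with $n\ge k^2$, they cannot be smaller. The following questions remain.

- What is the best constant in the exponent? The lower bound gives about $0.58(k-1)$. Is there a formulation of size $f(k)\,n^{k+O(1)}$ for some function $f$?
- Can the factor $k^s$ for Steiner $k$-cuts be reduced to $2^{O(s)}$?
- What is the least $r$ for which $(L_r)$ is exact for $3$-cuts?

## References

[1] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, *Improved approximation algorithms for multiway cut by large mixtures of new and old rounding schemes*, arXiv:2603.28700, 2026.

[2] G. Călinescu, H. Karloff, and Y. Rabani, *An improved approximation algorithm for multiway cut*, J. Comput. System Sci., 60 (2000).

[3] R. Carr, G. Konjevod, G. Little, V. Natarajan, and O. Parekh, *Compacting cuts: A new linear formulation for minimum cut*, ACM Trans. Algorithms, 5 (2009).

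[4] K. Chandrasekaran and C. Chekuri, *Hypergraph $k$-cut for fixed $k$ in deterministic polynomial time*, arXiv:2009.12442, 2020.

[5] C. Chekuri, S. Guha, and J. Naor, *The Steiner $k$-cut problem*, SIAM J. Discrete Math., 20 (2006).

[6] C. Chekuri, K. Quanrud, and C. Xu, *LP relaxation and tree packing for minimum $k$-cuts*, arXiv:1808.05765, 2018.

[7] M. Conforti and V. Kaibel, *Steiner cut dominants*, arXiv:2209.14802, 2022.

[8] M. Conforti, G. Rinaldi, and L. Wolsey, *On the cut polyhedron*, Discrete Math., 277 (2004).

[9] Y. Cong and C. Xu, *Sharp bounds on the number of small cuts*, arXiv:2609.10255, 2026.

[10] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis, *The complexity of multiterminal cuts*, SIAM J. Comput., 23 (1994).

[11] J. Gajarský, P. Hliněný, and H. R. Tiwary, *Parameterized extension complexity of independent set and related problems*, arXiv:1511.08841, 2015.

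[12] O. Goldschmidt and D. Hochbaum, *A polynomial algorithm for the $k$-cut problem for fixed $k$*, Math. Oper. Res., 19 (1994).

[13] A. Gupta, D. Harris, E. Lee, and J. Li, *Optimal bounds for the $k$-cut problem*, J. ACM, 69 (2022).

[14] M. Herbster, M. Pontil, and L. Wainer, *Online learning over graphs*, in Proceedings of ICML, 2005.

[15] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom., 53 (2015).

[16] T. Motzkin and I. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954).

[17] J. Naor and Y. Rabani, *Tree packing and approximating $k$-cuts*, in Proceedings of SODA, 2001.

[18] T. Rothvoss, *The matching polytope has exponential extension complexity*, J. ACM, 64 (2017).

[19] H. Sherali and W. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math., 3 (1990).

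[20] M. Thorup, *Minimum $k$-way cuts via deterministic greedy tree packing*, in Proceedings of STOC, 2008.

[21] T. Vaughn, *Faster minimum $k$-cut II: Improved randomized and deterministic algorithms for weighted graphs*, arXiv:2609.27797, 2026.
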